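# A short proof of strong convergence for the extragradient-CQ method of Yao, Liou and Kang

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Kang proposed an extragradient-CQ method for finding a common solution of an equilibrium problem, a variational inequality and countably many nonexpansive fixed point problems in a Hilbert space. Their operator $A$ is pseudomonotone, Lipschitz and weak-to-strong sequentially continuous, and a common solution is assumed to exist. They proved that the iterates converge strongly to the solution nearest the starting point if and only if $\liminf_n\langle Ax_n,x-x_n\rangle\ge0$ for every feasible $x$. We give a short proof, which uses only the nonexpansiveness of the equilibrium step and needs no limit of the $W$-mappings. Under their hypotheses, with $W$-mapping weights in $(0,1)$, it shows that both sides of the equivalence always hold.

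**Key Words and Phrases:** CQ method, extragradient method, equilibrium problem, pseudomonotone variational inequality, $W$-mapping, strong convergence.

**2010 Mathematics Subject Classification:** 47H05, 47H09, 47H10, 47J25.

## 1. Introduction

Many algorithms for finding a common solution of several problems perform one step for each problem in turn. Their convergence proofs tend to grow with the number of steps, because each step is estimated and passed to the limit in its own way. The purpose of this paper is to give a short proof for one such algorithm, that of Yao, Liou and Kang [16, Theorem 3.1].

We first recall where the algorithm comes from. For a variational inequality with a monotone Lipschitz operator $A$ on a closed convex set $C$, Korpelevich [9] introduced the extragradient method
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).\tag{1.1}$$
The CQ method, which goes back to Haugazeau [8] and was developed in [1, 11], turns a trial point $z_n$ into the next iterate by
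$$\begin{cases}C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}(x_0).\end{cases}\tag{1.2}$$
Nadezhkina and Takahashi [10] combined (1.1) and (1.2) and obtained strong convergence for monotone $A$. For pseudomonotone, Lipschitz, weak-to-strong sequentially continuous $A$, Ceng, Teboulle and Yao [5] showed that a related scheme converges weakly to a solution exactly when
$$\liminf_{n\to\infty}\langle Ax_n,x-x_n\rangle\ge0,\qquad\forall x\in C.\tag{1.3}$$
Yu, Yao and Liou [17] then treated a CQ scheme with infinitely many nonexpansive mappings. The algorithm of [16] also contains an equilibrium step, and (1.3) is given there as the criterion for its strong convergence.

The proof in [16] estimates the equilibrium step in two stages and returns to it later with a Minty-type argument. It also relies on three quoted lemmas about the limit of the $W$-mappings of Shimoji and Takahashi [13], and on a quoted criterion for strong convergence. None of this is needed below. The main observation is that one iteration runs through a loop,
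$$x_n\ \longrightarrow\ u_n\ \longrightarrow\ y_n\ \longrightarrow\ t_n\ \longrightarrow\ W_nt_n,$$
whose two ends are brought together by the CQ step. A single inequality shows that the last three links shrink to zero. The first link, which is the equilibrium step, then shrinks by the triangle inequality. So we only need to know that this step is nonexpansive. A single weak cluster point, inserted into the definition of $Q_n$, finishes the proof.

**Remark 1.1.** The ingredients have the following sources.

(1) Lemmas 2.1 and 2.2 and the extragradient estimate (3.4) are classical. Lemma 3.3 and the last paragraph of the main proof are a version of Haugazeau's argument; compare [1, Theorem 3.5]. Passing to the limit in the projection inequality is also standard. Vuong [15] proved weak convergence of (1.1) for pseudomonotone, Lipschitz, sequentially weakly continuous operators without assuming (1.3).

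(2) Inequality (3.5) for $W$-mappings, and the idea of using it in place of their limit so that all weights in $(0,1)$ are allowed, appear in Sulaver's analysis of a viscosity method [14, Theorem 3.1]. For nested mappings of fixed depth, see Chancelier [6, Lemma 14].

(3) Recovering the displacement of one factor of a composition from those of the others is familiar from the theory of strongly nonexpansive mappings [4]; see also [6, Lemma 13].

Our contribution is the way these ideas are combined. Both [16] and [14] prove a strict descent estimate for the equilibrium step, and we omit it. We also avoid proving that the solution set is closed and convex, which the general principle of [1] presupposes. Under the hypotheses of Theorem 3.1, the shorter argument gives somewhat more than [16]: condition (1.3) is a conclusion, and the endpoint $\mu=2\alpha$ of the equilibrium step size is allowed.

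## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

A mapping $S:C\to C$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in C$. Its fixed point set is $Fix(S)$. A mapping $B:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2,\qquad\forall x,y\in C.$$
A mapping $A:C\to H$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$. It is *$(w,s)$-sequentially continuous* if $v_n\rightharpoonup v$ in $C$ implies $Av_n\to Av$.

The bifunction $F:C\times C\to\mathbb R$ is subject to the usual conditions, for all $x,y,z\in C$:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

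We put
$$EP(F,B)=\{z\in C:F(z,y)+\langle Bz,y-z\rangle\ge0,\ \forall y\in C\},$$
$$VI(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0,\ \forall y\in C\}.$$
The metric projection onto a nonempty closed convex set $D$ satisfies
$$\langle h-P_Dh,\,y-P_Dh\rangle\le0,\qquad\forall h\in H,\ y\in D.\tag{2.1}$$

Given nonexpansive mappings $S_1,S_2,\dots:C\to C$ and weights $\xi_1,\xi_2,\dots\in(0,1)$, the *$W$-mappings* are defined by
$$U_{n,n+1}=I,\qquad U_{n,i}=\xi_iS_iU_{n,i+1}+(1-\xi_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}.\tag{2.2}$$
In particular $W_0=I$.

Apart from elementary Hilbert space facts, we quote only the existence theorem that makes the equilibrium step meaningful ([2]; see [7, Lemma 2.12]): *under* (H1)–(H4), *for every $h\in H$ and $\mu>0$ there is $u\in C$ such that*
$$F(u,y)+\tfrac1\mu\langle y-u,u-h\rangle\ge0,\qquad\forall y\in C.\tag{2.3}$$

**Lemma 2.1.** *Let $F$ satisfy* (H1)–(H4), *let $B$ be $\alpha$-inverse-strongly monotone and let $0<\mu\le2\alpha$. For $x\in C$, problem* (2.3) *with $h=x-\mu Bx$ has a unique solution $u=Tx$. The mapping $T$ is nonexpansive and $Fix(T)=EP(F,B)$.*

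*Proof.* Let $u,u'$ solve (2.3) for $h=x-\mu Bx$ and $h'=x'-\mu Bx'$. Take $y=u'$ in the first inequality and $y=u$ in the second, add, and use (H2). This gives $\|u-u'\|^2\le\langle h-h',u-u'\rangle$, so
$$\|u-u'\|^2\le\|h-h'\|^2\le\|x-x'\|^2-\mu(2\alpha-\mu)\|Bx-Bx'\|^2\le\|x-x'\|^2.$$
This proves uniqueness and nonexpansiveness. For $u=x$, (2.3) is the inequality defining $EP(F,B)$. $\square$

The second lemma is Browder's demiclosedness principle [3], with Opial's proof [12].

**Lemma 2.2.** *If $S:C\to C$ is nonexpansive, $v_n\rightharpoonup w$ in $C$ and $v_n-Sv_n\to0$, then $Sw=w$.*

*Proof.* The sequence $\{v_n\}$ is bounded and $\|v_n-Sw\|\le\|v_n-Sv_n\|+\|v_n-w\|$. Hence
$$\|w-Sw\|^2=\lim_{n\to\infty}\big(\|v_n-Sw\|^2-\|v_n-w\|^2\big)\le0.\qquad\square$$

## 3. Main results

**Theorem 3.1.** *Let $F$ satisfy* (H1)–(H4). *Let $A:C\to H$ be pseudomonotone, $k$-Lipschitz and $(w,s)$-sequentially continuous, and let $B:C\to H$ be $\alpha$-inverse-strongly monotone. Let $S_i:C\to C$ $(i\ge1)$ be nonexpansive, and define $W_n$ by* (2.2) *with $\xi_i\in(0,1)$. Suppose that*
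$$\Omega:=EP(F,B)\cap VI(C,A)\cap\bigcap_{i=1}^\infty Fix(S_i)\ne\emptyset,$$
*and that*
$$0<\mu\le2\alpha,\qquad 0<a\le\lambda_n\le b<1/k,\qquad 0\le\alpha_n\le c<1.$$
*Starting from $x_0\in C$, define for $n\ge0$*
$$\begin{cases}u_n\in C,\quad F(u_n,y)+\langle Bx_n,y-u_n\rangle+\frac1\mu\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=P_C(u_n-\lambda_nAu_n),\\ t_n=P_C(u_n-\lambda_nAy_n),\\ z_n=\alpha_nx_n+(1-\alpha_n)W_nt_n,\\ x_{n+1}=P_{C_n\cap Q_n}(x_0),\end{cases}\tag{3.1}$$
*with $C_n$ and $Q_n$ as in* (1.2). *Then $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ and $\{u_n\}$ are well defined and converge strongly to $P_\Omega(x_0)$, the unique point of $\Omega$ nearest to $x_0$. Moreover,* (1.3) *holds. In particular, this convergence is equivalent to* (1.3), *as asserted in* [16, Theorem 3.1].

The proof uses three lemmas, all under the hypotheses of the theorem. By Lemma 2.1, the first line of (3.1) says that $u_n=Tx_n$. For $1\le i\le n$ put
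$$e_{n,i}=S_iU_{n,i+1}t_n-t_n,\qquad\text{so that}\qquad U_{n,i}t_n-t_n=\xi_ie_{n,i},\tag{3.2}$$
and let
$$R_n=(1-bk)\big(\|u_n-y_n\|^2+\|y_n-t_n\|^2\big)+\sum_{i=1}^n\xi_1\cdots\xi_i(1-\xi_i)\|e_{n,i}\|^2.$$
All the coefficients in $R_n$ are positive and independent of $n$.

**Lemma 3.2.** *Whenever $x_n\in C$ is defined,*
$$\|z_n-p\|^2+(1-c)R_n\le\|x_n-p\|^2,\qquad\forall p\in\Omega.\tag{3.3}$$

*Proof.* We drop the index $n$ from $u_n,y_n,t_n,\lambda_n$. Applying (2.1) twice, and pseudomonotonicity to $\langle Ap,y-p\rangle\ge0$, we have
$$\langle u-\lambda Au-y,t-y\rangle\le0,\qquad\langle u-\lambda Ay-t,p-t\rangle\le0,\qquad\lambda\langle Ay,p-y\rangle\le0.$$
The sum of these inequalities gives
$$2\langle u-y,t-y\rangle+2\langle u-t,p-t\rangle\le2\lambda\langle Au-Ay,t-y\rangle\le bk\big(\|u-y\|^2+\|y-t\|^2\big).$$
The left side equals $\|u-y\|^2+\|y-t\|^2+\|t-p\|^2-\|u-p\|^2$. Hence
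$$\|u-p\|^2-\|t-p\|^2\ge(1-bk)\big(\|u-y\|^2+\|y-t\|^2\big).\tag{3.4}$$

Next put $d_i=\|t-p\|^2-\|U_{n,i}t-p\|^2$. Expanding the squared norm of the convex combination in (2.2), we get
$$\|U_{n,i}t-p\|^2=\xi_i\|S_iU_{n,i+1}t-p\|^2+(1-\xi_i)\|t-p\|^2-\xi_i(1-\xi_i)\|e_{n,i}\|^2.$$
Since $S_i$ is nonexpansive and fixes $p$, it follows that $d_i\ge\xi_id_{i+1}+\xi_i(1-\xi_i)\|e_{n,i}\|^2$. Iterating from $i=1$ and using $d_{n+1}=0$ gives
$$\|t-p\|^2-\|W_nt-p\|^2\ge\sum_{i=1}^n\xi_1\cdots\xi_i(1-\xi_i)\|e_{n,i}\|^2.\tag{3.5}$$

Now add (3.4) and (3.5). As $\|u-p\|=\|Tx_n-Tp\|\le\|x_n-p\|$, we obtain $\|W_nt-p\|^2\le\|x_n-p\|^2-R_n$. Convexity of $\|\cdot\|^2$ and $1-\alpha_n\ge1-c$ yield (3.3). $\square$

**Lemma 3.3.** *The iteration is well defined, $\Omega\subset Q_n$ for all $n$, the numbers $\|x_n-x_0\|$ increase to a finite limit $r$, and $z_n-x_n\to0$.*

*Proof.* We have $\Omega\subset Q_0=C$. Suppose that $x_n$ is defined and $\Omega\subset Q_n$. The sets $C_n$ and $Q_n$ are each cut out of $C$ by an affine inequality, and $\Omega\subset C_n$ by (3.3). So $C_n\cap Q_n$ is nonempty, closed and convex, and $x_{n+1}$ is defined. By (2.1), $\Omega\subset C_n\cap Q_n\subset Q_{n+1}$, which completes the induction.

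The inequality defining $Q_n$ can be written as
$$\|x_n-z\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2,\qquad\forall z\in Q_n.\tag{3.6}$$
Taking $z\in\Omega$ shows that $\|x_n-x_0\|$ is bounded. Taking $z=x_{n+1}$ shows that it is nondecreasing, hence convergent, and that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$, we have $\|z_n-x_n\|\le2\|x_{n+1}-x_n\|\to0$. $\square$

**Lemma 3.4.** *For each fixed $i$, $e_{n,i}\to0$ as $n\to\infty$. Moreover, $t_n-x_n$, $y_n-x_n$ and $u_n-x_n$ tend to $0$.*

*Proof.* Fix $p\in\Omega$. By (3.3) and Lemma 3.3,
$$(1-c)R_n\le\|x_n-p\|^2-\|z_n-p\|^2\to0.$$
Hence $u_n-y_n$, $y_n-t_n$ and each $e_{n,i}$ tend to $0$. Also
$$t_n-x_n=(W_nt_n-x_n)-(W_nt_n-t_n)=\frac{z_n-x_n}{1-\alpha_n}-\xi_1e_{n,1}\to0.$$
The remaining two limits follow by the triangle inequality. $\square$

*Proof of Theorem 3.1.* The bounded sequence $\{x_n\}$ has a subsequence converging weakly to some $w\in C$. By Lemma 3.4, $u_n$, $y_n$ and $t_n$ converge weakly to $w$ along the same subsequence. We check that $w\in\Omega$, taking limits along this subsequence.

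(a) Since $Tx_n-x_n=u_n-x_n\to0$, Lemmas 2.2 and 2.1 give $w\in EP(F,B)$.

(b) Fix $i$ and put $v_n=U_{n,i+1}t_n$ for $n>i$. By (3.2), $v_n-t_n=\xi_{i+1}e_{n,i+1}\to0$ and $S_iv_n-t_n=e_{n,i}\to0$. Thus $v_n\rightharpoonup w$ and $v_n-S_iv_n\to0$, so $S_iw=w$ by Lemma 2.2.

(c) For $x\in C$, the definition of $y_n$ and (2.1) give
$$\big\langle Au_n+\lambda_n^{-1}(y_n-u_n),\,x-y_n\big\rangle\ge0.$$
The first argument converges strongly to $Aw$, because $A$ is $(w,s)$-sequentially continuous and $\lambda_n\ge a$. The second converges weakly to $x-w$. Hence $\langle Aw,x-w\rangle\ge0$, that is, $w\in VI(C,A)$.

Therefore $w\in\Omega\subset Q_n$ for every $n$. Weak lower semicontinuity of the norm gives $\|w-x_0\|\le r$. So (3.6) with $z=w$ shows, for the whole sequence, that
$$\|x_n-w\|^2\le r^2-\|x_n-x_0\|^2\to0.$$
By Lemmas 3.3 and 3.4, $z_n$, $y_n$ and $u_n$ also converge strongly to $w$. Letting $n\to\infty$ in (3.6) with $z=p\in\Omega$ gives $\|w-x_0\|^2+\|w-p\|^2\le\|p-x_0\|^2$, so $w$ is the unique point of $\Omega$ nearest to $x_0$. Finally, $\langle Ax_n,x-x_n\rangle\to\langle Aw,x-w\rangle\ge0$ for every $x\in C$, which proves (1.3). $\square$

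**Remark 3.5.** The data $F$, $B$ and $\mu$ enter only through Lemma 2.1. The same proof therefore works with $u_n=Tx_n$ for an arbitrary nonexpansive $T:C\to C$, with $Fix(T)$ in place of $EP(F,B)$. At $\mu=2\alpha$ a strict descent estimate for $T$ may indeed fail: $C=H$, $F=0$, $B=I$, $\alpha=1$ and $\mu=2$ give $T=-I$.

**Remark 3.6.** In [16] the mappings $W_n$ are defined for weights in $[0,1]$. The lemmas on which the theorem there rests require $\xi_i>0$ and $\sup_i\xi_i<1$, and Theorem 3.1 covers all such weights. The endpoints cannot be admitted in general. Take $H=C=\mathbb R$, $F=0$, $A=B=0$, $x_0=1$, $\alpha_n=\frac12$, $S_1=S_2=-I$ and $S_i=I$ for $i\ge3$. Then $\Omega=\{0\}$ and (1.3) holds. If $\xi_1=0$, then $x_n=1$ for all $n$. If every $\xi_i=1$, then $W_1=-I$ and $W_n=I$ for $n\ne1$, so $x_n=\frac12$ for all $n\ge2$.
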